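# Sharp and Linear Convergence Rates for Water-Filling Token Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dividing a token budget among redundant pieces of video evidence is a concave quadratic program over a set that is partly flat and partly curved. Barik, Lai, and Yan solve it by iterative water-filling and prove an $O(1/\ell)$ objective gap after $\ell$ iterations. We improve this guarantee in two ways, with no additional assumption. First, their algorithm, unchanged, has gap $O(1/\ell^2)$ on every instance, and the exponent is sharp. Second, we introduce *cumulative water-filling*, which has the same cost per iteration and converges linearly on every instance. Its gap after $L$ iterations is at most $16\Lambda B\rho^{\lfloor L/2\rfloor}/(L+2)^2$, where $B$ is the budget, $\Lambda$ is an explicit curvature ratio, and $\rho<1$ depends on the instance. Both results allow duplicate frames, multiple optima, and instances on which quadratic growth fails.

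## 1. Introduction

A video retrieval system must decide how many tokens to spend on each retrieved frame or subtitle. Barik, Lai, and Yan [1] model this decision with saturating token values and a quadratic penalty on similar items. Their solver, iterative water-filling (IWF), is the Frank–Wolfe method with water-filling as its linear oracle. Their main theorem bounds its gap by $4\eta\sigma_{\max}D^2/(\ell+2)$.

The standard routes to faster rates do not cover this problem. The feasible set is in general neither a polytope nor strongly convex. The similarity matrix is singular once there are more frames than embedding dimensions. The gap can even grow with only the fourth power of the distance to the optimum.

Our starting point is that *the optimum that uses the fewest tokens is always a water-filling allocation for some linear combination of gradients*. This remains true when the budget has price zero, where the gradient at the optimum does not reveal the curvature of the budget. We use this fact to answer two questions.

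**How fast is iterative water-filling?** If the cheapest optimum spends the whole budget, the curvature of the budget controls the accumulated error. If it leaves tokens unspent, the passes can oscillate forever among infinitely many extreme points. We control this oscillation by extending the perceptron cycling theorem (Sec. 3.2).

**Can the same passes be used better?** IWF forgets its first pass only at rate $1/\ell^2$. We instead water-fill a running sum of gradients at a price that never decreases. The sum stays in a subspace on which an error bound holds for every instance (Sec. 3.3).

Our contributions are as follows:

- We prove an $O(1/\ell^2)$ rate for IWF on every instance, with an explicit constant when the budget has a positive price.
- We give a solver with the same iteration cost that combines a uniform $O(1/L^2)$ bound with linear convergence on every instance.
- We show that the exponent for IWF is sharp, and that neither its constant nor the linear rate of the new solver can be made uniform in the parameters of these bounds (Sec. 4).

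## 2. Related Work

**Fast rates for Frank–Wolfe.** The bound of [1] is the general one [2, 3]. For prescribed step sizes, $O(1/\ell^2)$ is known under growth conditions. These cover strongly convex sets with nonvanishing gradients or strongly convex objectives, and polytopes under strong convexity and strict complementarity [4–6]. Our positive-price case uses the same kind of curvature mechanism, which goes back to Dunn [7] and earlier. Pokutta [8] obtains $o(1/\ell)$ under a local sharpness condition on the set, and polynomial rates under an additional error bound. Harks [9] obtains $O(1/\ell)$ distance and $O(1/\ell^2)$ dual gap without strict complementarity, on polytopes and with coercivity along the optimal face. We follow his pattern of face identification, rescaling, and cycling in one of our cases. Our result allows a curved constraint and assumes no coercivity, uniqueness, or growth.

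**Perceptron cycling.** Block and Levin [10] proved that perceptron updates from a finite set stay bounded, and Gelfand et al. [11] applied this to herding. Amaldi and Hauser [12] allow variable step lengths, and Harks [13] allows nonsymmetric scores with a fixed additive error. We need a tolerance proportional to the progress of the step, which is not bounded in advance. The sublevel sets of our potential are intersections of cylinders, the shape used in [12].

**Accelerated and linearly convergent methods.** Our solver builds on accelerated dual averaging [14, 15], from which its $1/L^2$ factor comes. The stabilizing effect of accumulated gradients on a curved set is familiar from online learning [16]. Linear rates for projected and restarted gradient methods rest on quadratic growth, and weaker growth gives polynomial guarantees [17, 18]. Quadratic growth can fail under a curved constraint, as is known for trust-region problems [19]. Our error bound adapts the analysis of dual ascent and linearized Bregman iterations for linear constraints [20, 21], and is a Bregman growth inequality of the type used in [22]. Here it is proved for every instance with a curved budget. Interior-point and ellipsoid methods also converge linearly, but they factor or update matrices, and their iteration bounds grow with the number of items.

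## 3. Method

### 3.1. Problem Formulation

There are $N$ items. Item $i$ receives $b_i\in[0,b_i^{\max}]$ tokens and has token value $z_i=b_i/(b_i+\tau_i)$, where $\tau_i>0$. The token values range over a box $\mathcal P$ and cost $c(z)=\sum_i\tau_iz_i/(1-z_i)$ tokens. The continuous problem of [1] is

$$
J^\star=\max_{z\in\mathcal Z}J(z),\qquad J(z)=\bar r^\top z-\eta\,z^\top Sz,\qquad \mathcal Z=\{z\in\mathcal P:c(z)\le B\}. \tag{1}
$$

Here $B>0$, $\eta>0$, and $S$ is positive semidefinite with largest eigenvalue $\sigma_{\max}>0$. (For $\eta=0$, one pass is optimal.) Let $D$ be the diameter of $\mathcal Z$, and write

$$
h(z)=J^\star-J(z),\qquad \tau=\min_i\tau_i,\qquad Q=\eta\sigma_{\max}D^2,\qquad \Lambda=\eta\sigma_{\max}/\tau .
$$

**Water-Filling.** Define $W(\theta)=\arg\max_{z\in\mathcal P}\{\theta^\top z-c(z)\}$. Thus $W(g/\lambda)$ is the allocation for relevances $g$ at price $\lambda$ per token. It gives item $i$ the count $\sqrt{\max(g_i,0)\tau_i/\lambda}-\tau_i$, clipped to $[0,b_i^{\max}]$. A *pass* searches for the price that meets the budget. As in the proof in [1], we take passes to be exact. The total count is piecewise linear in $\lambda^{-1/2}$, so an exact pass needs only a sort of at most $2N$ breakpoints.

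**Cheapest Optimum.** Since $c$ is strictly convex, exactly one maximizer $z^\circ$ of (1) has the least cost. Put $B^\circ=c(z^\circ)\le B$ and $g^\circ=\nabla J(z^\circ)$. We say that the budget has a *positive price* $\lambda^\circ>0$ if $B^\circ=B$ and $z^\circ=W(g^\circ/\lambda^\circ)$. Such a price exists whenever a larger budget would raise $J^\star$ (Lemma 2).

**Scope.** The proofs of Propositions 1 and 2 use only the following properties of the feasible set.

> **(H)** $\mathcal P$ is a polytope containing $0$. The cost $c$ is $C^2$ near $\mathcal P$ and $c(0)=0$. On $\mathcal P$ it satisfies $c\ge0$ and $2\tau I\preceq\nabla^2c\preceq2MI$, with $0<\tau\le M<\infty$.

They therefore also cover other smooth, increasing, strongly concave value curves, as well as additional linear caps on the token values.

### 3.2. The Exact Rate of Iterative Water-Filling

IWF starts at $z_0=0$ and, for $\ell\ge1$, computes

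$$
s_\ell\in\arg\max_{z\in\mathcal Z}\nabla J(z_{\ell-1})^\top z,\qquad z_\ell=z_{\ell-1}+\tfrac{2}{\ell+1}(s_\ell-z_{\ell-1}).
$$

Proposition 1 of [1], which holds over any compact convex set [3], states that

$$
h(z_\ell)\le \frac{4Q}{\ell+2}\qquad(\ell\ge1). \tag{2}
$$

Our first result doubles the exponent.

**Proposition 1.** *On every instance of (1), and under any tie-breaking, IWF satisfies $h(z_\ell)=O(1/\ell^2)$, with a constant that depends on the instance. If the budget has a positive price $\lambda^\circ$, then for all $\ell\ge1$,*

$$
\frac{2\lambda^\circ\tau\,\|z_1-z^\circ\|^2}{\ell(\ell+1)}\;\le\;h(z_\ell)\;\le\;\frac{32\,Q\,(1+2\Lambda/\lambda^\circ)}{\ell^2}. \tag{3}
$$

The proof is in Sec. A.2. With a positive price, either the first pass is optimal or the gap is exactly of order $1/\ell^2$. A faster rate therefore requires changing the algorithm.

### 3.3. Cumulative Water-Filling

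Cumulative water-filling (CWF) stores a weighted sum $G$ of all past gradients and a price $p$. It raises the price only when $W(G/p)$ exceeds the budget, and a higher price gives the next gradient a larger weight. The first half of the run uses no averaging. The second half adds momentum and keeps $G$ and $p$.

> **Algorithm 1: Cumulative Water-Filling**
>
> **Require:** an instance of (1), the constant $\Lambda$, and $L\ge1$.
>
> Set $G_0=s_0=z_0=0$, $\;p_0=1$, $\;A_0=0$, and $m=\lfloor L/2\rfloor$. For $\ell=1,\dots,L$:
>
> 1. Set $A'_\ell=0$ if $\ell\le m+1$, and $A'_\ell=A_{\ell-1}$ otherwise.
> 2. Let $a_\ell>0$ solve $\Lambda a_\ell^2=p_{\ell-1}(A'_\ell+a_\ell)$. Set $A_\ell=A'_\ell+a_\ell$ and $\gamma_\ell=a_\ell/A_\ell$.
> 3. Set $y_\ell=(1-\gamma_\ell)z_{\ell-1}+\gamma_\ell s_{\ell-1}$ and $G_\ell=G_{\ell-1}+a_\ell\nabla J(y_\ell)$.
> 4. Let $p_\ell$ be the least $p\ge p_{\ell-1}$ with $c(W(G_\ell/p))\le B$. Set $s_\ell=W(G_\ell/p_\ell)$.
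> 5. Set $z_\ell=(1-\gamma_\ell)z_{\ell-1}+\gamma_\ell s_\ell$.
>
> **Return** $z_L$.

Like IWF, each iteration uses one product with $S$, one pass, and $O(N)$ working memory, and every iterate is feasible. Any upper bound on $\Lambda$, such as $\eta\operatorname{tr}(S)/\tau$, may replace it in both the algorithm and the guarantee.

**Proposition 2.** *For every instance of (1) there is $\rho\in(0,1)$, independent of $L$, such that the output of CWF satisfies*

$$
h(z_L)\le\frac{16\,\Lambda B^\circ}{(L+2)^2}\,\rho^{\lfloor L/2\rfloor},\qquad \|z_L-z^\circ\|^2\le\frac{B^\circ}{\tau}\,\rho^{\lfloor L/2\rfloor}. \tag{4}
$$

*Moreover, with $\mu=\sup_{u\in\mathcal P\setminus\{0\}}\max\{J(u)-J^\star,0\}/c(u)$,*

$$
h(z_L)\le\Lambda B^\circ\Big(1+\sqrt{\mu/\Lambda}\Big)^{1-\lceil L/2\rceil}. \tag{5}
$$

The proof is in Sec. A.3. The algorithm needs neither $\rho$ nor $\mu$. Bound (5) gives an explicit linear rate whenever the budget limits the objective: if doubling the budget would raise the optimum by $\Delta$, then $\mu\ge\Delta/(2B)$. Bound (4) also covers all remaining instances, and it shows that CWF selects the optimum with the fewest tokens.

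The prefactor is comparable to that of (2). For example, if $\tau_i=\tau\le b_i^{\max}$ for all $i$ and $B=k\tau$ for an integer $k\le N$, then $D^2\ge k/4$ and so $\Lambda B\le4Q$.

## 4. Evaluation

We assess the guarantees analytically, on explicit instances of the token model.

**The exponent of Proposition 1 is attained.** Take two items with $S=I$, $\tau_i=1$, and $b_i^{\max}=B=2$. Put $z^\circ=(1/3,3/5)$ and $\bar r=\nabla c(z^\circ)+2\eta z^\circ$. Then $z^\circ$ is the optimum, with price $1$. It lies in the interior of $\mathcal P$, and $\bar r$ is not parallel to $\nabla c(z^\circ)=(9/4,25/4)$. Hence $z_1\ne z^\circ$, and IWF has gap $\Theta(1/\ell^2)$.

**Both results hold where quadratic growth fails.** Take two identical frames with $\tau_i=1$, $b_i^{\max}=B=2$, and $\bar r=(2\eta,2\eta)$. Then $h(z)=\eta(1-z_1-z_2)^2$, where the subscripts denote the two items. The only optimum is $b=(1,1)$, and the feasible counts $(1+\epsilon,1-\epsilon)$ have gap $\eta\epsilon^4/(4-\epsilon^2)^2$. At this growth order, the Frank–Wolfe rate of [8] is at best $O(\ell^{-4/3})$ and the restart rate of [18] is $O(\ell^{-4})$. Our results give $O(\ell^{-2})$ for IWF and a linear rate for CWF.

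**The dependence on the instance is necessary.**

**Proposition 3.** *(a) For each $n\ge2$ there is an instance with two frames on which IWF has $h(z_n)\ge Q/(9n)$.*

*(b) Consider methods that give tokens to an item, in a query or in the output, only after computing a gradient with a nonzero entry for that item. For each $L\ge1$ there is an instance on which every such method has gap at least $\Lambda B/(64(L+1)^2)$ after $L$ gradient evaluations.*

The proof is in Sec. A.4. By (a), the constant in Proposition 1 cannot be a function of $Q$ and $N$ alone. The class in (b) contains CWF and the implementation of IWF in [1]. Within it, the factor $\Lambda B/L^2$ is optimal up to a constant, and $\rho$ cannot be bounded away from $1$ over all instances.

## 5. Conclusion

Iterative water-filling converges at rate $O(1/\ell^2)$ on every token allocation problem, and in general no faster. Accumulating gradients under a nondecreasing price gives linear convergence on every instance at the same cost per iteration. Like the theorem of [1], these results concern the continuous objective. We have not measured their effect on question-answering accuracy.

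# Appendix

## A. Derivations and Proofs

We assume (H) throughout, and all norms are Euclidean. Let $E=(2\eta S)^{1/2}$, so that $\frac12\|Ed\|^2=\eta\,d^\top Sd\le\Lambda\tau\|d\|^2$. Expanding $J$ at $z^\circ$ gives

$$
h(z)=g^{\circ\top}(z^\circ-z)+\tfrac12\|E(z-z^\circ)\|^2 . \tag{6}
$$

Both terms are nonnegative on $\mathcal Z$, because $z^\circ$ maximizes $g^{\circ\top}z$ there. Every gradient of $J$ lies in the subspace

$$
\mathcal R=\operatorname{span}(\bar r)+\operatorname{range}(S)=\operatorname{span}(g^\circ)+\operatorname{range}(E^\top).
$$

The map $W$ is continuous and $W(0)=0$. For $u\in\mathcal P$, strong convexity of $c$ gives

$$
\phi(\theta,u):=\theta^\top(W(\theta)-u)-c(W(\theta))+c(u)\;\ge\;\tau\|W(\theta)-u\|^2 . \tag{7}
$$

Let $F(g)$ be the face of $\mathcal P$ on which $g^\top z$ is largest, and put $F^\circ=F(g^\circ)$. Since $\mathcal P$ has finitely many vertices,

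$$
F(g)\subseteq F^\circ\quad\text{for all $g$ sufficiently close to } g^\circ. \tag{8}
$$

### A.1. Structure of the Cheapest Optimum

**Lemma 1 (Certificate).** *There is $\theta^\circ\in\mathcal R$ with $W(\theta^\circ)=z^\circ$.*

*Proof.* The objective is constant along $\mathcal R^\perp$. A point of $\mathcal P\cap(z^\circ+\mathcal R^\perp)$ with cost below $B^\circ$ would thus be a cheaper optimum. Hence $z^\circ$ minimizes $c$ over this polytope. Its constraints are linear, so the KKT conditions hold with no further qualification. They give $\theta^\circ\in\mathcal R$ such that $\theta^\circ-\nabla c(z^\circ)$ lies in the normal cone of $\mathcal P$ at $z^\circ$. This is the optimality condition for $W(\theta^\circ)=z^\circ$. ∎

**Lemma 2 (Positive price or spare tokens).** *If the budget has no positive price, then $F^\circ$ contains a point $f$ with $c(f)<B$. In that case $z^\circ\in F^\circ$, so $z^\circ$ maximizes $J$ over all of $\mathcal P$.*

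*Proof.* Suppose that $c\ge B$ on $F^\circ$. For $\lambda>0$, the point $s=W(g^\circ/\lambda)$ lies in $F(g^\circ-\lambda\nabla c(s))$. By (8), it costs at least $B$ when $\lambda$ is small. Its cost tends to $0$ as $\lambda\to\infty$, so some $\lambda>0$ gives $c(s)=B$. For this $\lambda$, (7) yields

$$
\lambda\tau\|s-z^\circ\|^2\le g^{\circ\top}(s-z^\circ)-\lambda(B-B^\circ)\le0 .
$$

Thus $s=z^\circ$ and $\lambda$ is a positive price, a contradiction. Hence $f$ exists. Since $f\in\mathcal Z$, we have $g^{\circ\top}z^\circ\ge g^{\circ\top}f$, so $z^\circ\in F^\circ$. Concavity of $J$ gives the last claim. ∎

### A.2. Convergence of Iterative Water-Filling

We begin with the cycling lemma. For $C=0$, its hypothesis is the perceptron condition. For $C>0$, a step may use outward directions, provided that the step as a whole points inward by a proportional amount.

**Lemma 3 (Cycling with a relative tolerance).** *For every finite $\mathcal V\subset\mathbb R^N$ and $C\ge0$ there is $R<\infty$ with the following property. Suppose that $w_k=w_{k-1}+\alpha_kx_k$, where $\alpha_k\in[0,1]$ and $x_k$ is a convex combination of vectors $v\in\mathcal V$ that each satisfy*

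$$
w_{k-1}^\top v\le-C\,w_{k-1}^\top x_k . \tag{9}
$$

*Then $\|w_k\|^2\le\|w_0\|^2+R$ for all $k$.*

*Proof.* *Potential.* Let $X=\max_{v\in\mathcal V}\|v\|$. Let $\mathcal H$ be the finite family of subspaces spanned by subsets of $\mathcal V$, including $\{0\}$. Choose $\zeta>0$ such that $\operatorname{dist}(v,H)\ge\zeta$ whenever $H\in\mathcal H$ and $v\in\mathcal V\setminus H$. Define

$$
R_0=0,\qquad \epsilon_j=\sqrt{R_j}+X,\qquad R_{j+1}=R_j+1+\big((1+C)X\epsilon_j/\zeta\big)^2,
$$

$$
\Phi(w)=\max_{H\in\mathcal H}\big\{\operatorname{dist}(w,H)^2+R_{\dim H}\big\}.
$$

Then $\|w\|^2\le\Phi(w)\le\|w\|^2+R_N$. It suffices to show that a step $w'=w+\alpha x$ does not increase $\Phi$.

Let $H$ attain the maximum at $w'$, let $j=\dim H$, and let $y$ be the projection of $w'$ onto $H^\perp$. Comparing $H$ with $\{0\}$ gives $\|w'-y\|^2\le R_j$. Hence $\|w-y\|\le\epsilon_j$.

*Sign of the step.* We claim that $y^\top x\le0$. Otherwise, some $v$ in the combination has $y^\top v>0$, and so $v\notin H$. The subspace $H'=H+\mathbb Rv$ satisfies

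$$
\operatorname{dist}(w',H')^2=\|y\|^2-\frac{(y^\top v)^2}{\operatorname{dist}(v,H)^2}.
$$

Comparing $H$ with $H'$ gives $y^\top v\ge\zeta\sqrt{R_{j+1}-R_j}>(1+C)X\epsilon_j$. On the other hand, (9) and $y^\top x>0$ give

$$
y^\top v\le w^\top v+X\epsilon_j\le-Cw^\top x+X\epsilon_j\le C(y-w)^\top x+X\epsilon_j\le(1+C)X\epsilon_j .
$$

This contradiction proves the claim.

*Conclusion.* Let $x^\perp$ be the projection of $x$ onto $H^\perp$. Then

$$
\operatorname{dist}(w,H)^2=\|y-\alpha x^\perp\|^2\ge\|y\|^2-2\alpha\,y^\top x\ge\|y\|^2 .
$$

Therefore $\Phi(w)\ge\|y\|^2+R_j=\Phi(w')$. ∎

*Proof of Proposition 1.* Put $T_\ell=\ell(\ell+1)/2$, so that $T_nz_n=\sum_{\ell\le n}\ell s_\ell$. Define

$$
g_\ell=\nabla J(z_{\ell-1}),\qquad x_\ell=E(s_\ell-z^\circ),\qquad \delta_\ell=g^{\circ\top}(z^\circ-s_\ell)\ge0,
$$

together with $w_n=\sum_{\ell\le n}\ell x_\ell$ and $e_n=\sum_{\ell\le n}\ell\delta_\ell$. By (6) and the formula for $\nabla J$,

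$$
h(z_n)=\frac{e_n}{T_n}+\frac{\|w_n\|^2}{2T_n^2},\qquad T_{\ell-1}g_\ell=T_{\ell-1}g^\circ-E^\top w_{\ell-1}. \tag{10}
$$

The rate thus follows once $e_n=O(1)$ and $\|w_n\|=O(n)$.

The choice of $s_\ell$ gives $g_\ell^\top(s_\ell-z^\circ)\ge0$, and hence $w_{\ell-1}^\top x_\ell\le-T_{\ell-1}\delta_\ell$. Expanding $\|w_{\ell-1}+\ell x_\ell\|^2$ and summing yields

$$
\tfrac12\|w_n\|^2\le\sum_{\ell\le n}\ell^2\Big(\tfrac12\|x_\ell\|^2-\tfrac{\ell-1}{2}\,\delta_\ell\Big). \tag{11}
$$

*Case 1: positive price.* By (7) with $\theta=g^\circ/\lambda^\circ$, and since $c(s_\ell)\le B=B^\circ$,

$$
\delta_\ell\ge\lambda^\circ\tau\|s_\ell-z^\circ\|^2 .
$$

The lower bound in (3) follows from $h(z_n)\ge\delta_1/T_n$ and $s_1=z_1$.

For the upper bound, put $\kappa=\Lambda/\lambda^\circ$ and $k=\lceil4\kappa\rceil+1$. Then $\frac12\|x_\ell\|^2\le\min\{Q,\kappa\delta_\ell\}$, and $\frac{\ell-1}2-\kappa\ge\frac\ell4$ for $\ell>k$. For $n>k$, (11) therefore gives

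$$
\tfrac12\|w_n\|^2+\tfrac14\sum_{k<\ell\le n}\ell^3\delta_\ell\le Qk^3 .
$$

In particular, $e_n-e_k\le4Qk$. By (2), $e_k\le T_kh(z_k)\le2Qk$. Substituting into (10),

$$
h(z_n)\le\frac{12Qk}{n^2}+\frac{4Qk^3}{n^4}\le\frac{16Qk}{n^2}.
$$

For $n\le k$, the bound $16Qk/n^2$ follows directly from (2). Since $k\le4\kappa+2$, this proves (3).

*Identification when there is no positive price.* Take $f$ from Lemma 2. Since $c(0)<B$, each pass has a multiplier $\lambda_\ell\ge0$ such that $s_\ell$ maximizes $g_\ell^\top z-\lambda_\ell c(z)$ over $\mathcal P$ and $\lambda_\ell(B-c(s_\ell))=0$. Consequently,

$$
g_\ell^\top(s_\ell-u)\ge\lambda_\ell(B-c(u))\ \text{ for all }u\in\mathcal P,\qquad s_\ell\in F_\ell:=F\big(g_\ell-\lambda_\ell\nabla c(s_\ell)\big). \tag{12}
$$

By (2) and (6), $E(z_\ell-z^\circ)\to0$, so $g_\ell\to g^\circ$. Because $f\in F^\circ$,

$$
\lambda_\ell(B-c(f))\le g_\ell^\top(s_\ell-f)\le(g_\ell-g^\circ)^\top(s_\ell-f)\to0 .
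$$

Thus $\lambda_\ell\to0$. By (8), there is $\ell_0$ such that $F_\ell\subseteq F^\circ$ for all $\ell>\ell_0$. It can be chosen independently of tie-breaking, since (2) holds for every run. As $z^\circ\in F^\circ$, we get $\delta_\ell=0$ for $\ell>\ell_0$, and so $e_n=O(1)$. It remains to bound $w_n$.

*Case 2: no positive price and $B^\circ=B$.* Write the vector of Lemma 1 as $\theta^\circ=tg^\circ+E^\top\nu$. By (7) and $c(s_\ell)\le B^\circ$,

$$
\tfrac12\|x_\ell\|^2\le\Lambda\tau\|s_\ell-z^\circ\|^2\le\Lambda\,\theta^{\circ\top}(z^\circ-s_\ell)=\Lambda(t\delta_\ell-\nu^\top x_\ell).
$$

Then (11) gives

$$
\tfrac12\|w_n\|^2\le n\sum_{\ell\le n}\tfrac{\ell}{2}\|x_\ell\|^2\le n\Lambda\big(te_n-\nu^\top w_n\big)\le n\Lambda\big(|t|e_n+\|\nu\|\,\|w_n\|\big).
$$

Since $e_n$ is bounded, $\|w_n\|=O(n)$.

*Case 3: $B^\circ<B$.* Put $\Gamma=\operatorname{diam}(\mathcal P)\max_{\mathcal P}\|\nabla c\|$ and $C=\Gamma/(B-B^\circ)$. For $\ell>\ell_0$, write $s_\ell$ as a convex combination of vertices $q$ of $F_\ell$. The definition of $F_\ell$, followed by (12) with $u=z^\circ$, gives

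$$
g_\ell^\top(q-z^\circ)\ge\lambda_\ell\nabla c(s_\ell)^\top(q-z^\circ)\ge-\lambda_\ell\Gamma\ge-C\,g_\ell^\top(s_\ell-z^\circ).
$$

For every $u\in F^\circ$, (10) shows that $T_{\ell-1}g_\ell^\top(u-z^\circ)=-w_{\ell-1}^\top E(u-z^\circ)$. Both $q$ and $s_\ell$ lie in $F^\circ$, so

$$
w_{\ell-1}^\top E(q-z^\circ)\le-C\,w_{\ell-1}^\top x_\ell .
$$

This is (9) for the finite set $\mathcal V=\{E(q-z^\circ):q\text{ a vertex of }\mathcal P\}$, and it is preserved when $w_{\ell-1}$ is divided by $n$. Apply Lemma 3 to the sequence $w_\ell/n$ for $\ell_0\le\ell\le n$, whose step lengths are $\ell/n\le1$. We obtain $\|w_n\|^2\le\|w_{\ell_0}\|^2+Rn^2$, with $R$ independent of $n$. ∎

### A.3. Convergence of Cumulative Water-Filling

We need an error bound and a one-step inequality. The error bound replaces quadratic growth. It concerns only allocations $W(\theta)$ with $\theta\in\mathcal R$, and every pass of CWF has this form.

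**Lemma 4 (Error bound on the gradient subspace).** *There is $K\in(0,\infty)$ such that every $\theta\in\mathcal R$ with $W(\theta)\in\mathcal Z$ and $\phi(\theta,z^\circ)\le B$ satisfies*

$$
\phi(\theta,z^\circ)\le K\,h(W(\theta)).
$$

*Proof.* Write $\phi=\phi(\theta,z^\circ)$ and $s=W(\theta)$. Let $\mathcal T$ and $\mathcal N$ be the tangent and normal cones of $\mathcal P$ at $z^\circ$. The set

$$
\Theta=\{\theta':W(\theta')=z^\circ\}=\nabla c(z^\circ)+\mathcal N
$$

is a polyhedron. The constants below depend only on the instance.

*Distance to $\Theta$.* Since $\mathcal P$ is a polytope, there is $\omega>0$ such that $z^\circ+d\in\mathcal P$ for all $d\in\mathcal T$ with $\|d\|\le\omega$. Suppose that $\theta\notin\Theta$, and let $d$ be the normalized projection of $\theta-\nabla c(z^\circ)$ onto $\mathcal T$. The two cones are polar, so $(\theta-\nabla c(z^\circ))^\top d=\operatorname{dist}(\theta,\Theta)$. Comparing $s$ with $z^\circ+\epsilon d$ in the definition of $W(\theta)$ gives

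$$
\phi\ge\epsilon\operatorname{dist}(\theta,\Theta)-M\epsilon^2\qquad(0\le\epsilon\le\omega).
$$

In particular $\phi>0$, and we may choose $\epsilon=\omega\sqrt{\phi/B}$. This yields

$$
\operatorname{dist}(\theta,\Theta)\le K_1\sqrt\phi,\qquad K_1=\frac{\sqrt B}{\omega}+\frac{M\omega}{\sqrt B}.
$$

The same inequality is trivial for $\theta\in\Theta$.

*Distance to $\Theta\cap\mathcal R$.* Hoffman's theorem [23] states that, for a consistent finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point. The system describing $\Theta\cap\mathcal R$ is consistent by Lemma 1. At $\theta\in\mathcal R$, its violations are at most a constant times $\operatorname{dist}(\theta,\Theta)$. Hence some $\theta'\in\Theta\cap\mathcal R$ satisfies $\|\theta-\theta'\|\le K_2\sqrt\phi$.

*Comparison with the gap.* Let $\Pi$ be the orthogonal projection onto $\mathcal R$. Since $W(\theta')=z^\circ$ and $\theta-\theta'\in\mathcal R$,

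$$
\phi\le\phi+\phi(\theta',s)=(\theta-\theta')^\top(s-z^\circ)\le K_2\sqrt\phi\;\|\Pi(s-z^\circ)\| .
$$

The quadratic form $(g^{\circ\top}d)^2+\frac12\|Ed\|^2$ is positive semidefinite with kernel $\mathcal R^\perp$. It is therefore at least $\|\Pi d\|^2/K_3$ for some $K_3>0$. Finally, $s\in\mathcal Z$ gives $0\le g^{\circ\top}(z^\circ-s)\le\|g^\circ\|D$. With (6), we conclude that

$$
\phi\le K_2^2\|\Pi(s-z^\circ)\|^2\le K_2^2K_3\big(1+\|g^\circ\|D\big)\,h(s).\qquad∎
$$

For the iterates of CWF and $u\in\mathcal P$, define

$$
\Delta_\ell(u)=p_\ell\,\phi(G_\ell/p_\ell,u)=G_\ell^\top(s_\ell-u)-p_\ell\big(c(s_\ell)-c(u)\big)\ge0 .
$$

Note that $\Delta_0(u)=c(u)$.

**Lemma 5 (One iteration).** *For all $u\in\mathcal P$ and $1\le\ell\le L$,*

$$
A_\ell\big(J(u)-J(z_\ell)\big)+\Delta_\ell(u)+(p_\ell-p_{\ell-1})\big(B-c(u)\big)\le A'_\ell\big(J(u)-J(z_{\ell-1})\big)+\Delta_{\ell-1}(u). \tag{13}
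$$

*Proof.* The function $p\mapsto c(W(G_\ell/p))$ is continuous and tends to $0$ as $p\to\infty$. Thus $p_\ell$ exists, and $c(s_\ell)=B$ whenever $p_\ell>p_{\ell-1}$. With $g=\nabla J(y_\ell)$, it follows that

$$
\Delta_\ell(u)+(p_\ell-p_{\ell-1})\big(B-c(u)\big)=\Delta_{\ell-1}(u)-\Delta_{\ell-1}(s_\ell)+a_\ell\,g^\top(s_\ell-u). \tag{14}
$$

Let $\hat J(z)=J(y_\ell)+g^\top(z-y_\ell)$, so that $\hat J\ge J$. We have $z_\ell-y_\ell=\gamma_\ell(s_\ell-s_{\ell-1})$ and $\Lambda A_\ell\gamma_\ell^2=p_{\ell-1}$. Together with (7), these give

$$
A_\ell\big(\hat J(z_\ell)-J(z_\ell)\big)\le p_{\ell-1}\tau\|s_\ell-s_{\ell-1}\|^2\le\Delta_{\ell-1}(s_\ell).
$$

Since $\hat J$ is affine,

$$
A_\ell\hat J(z_\ell)=A'_\ell\hat J(z_{\ell-1})+a_\ell\hat J(s_\ell)\ge A'_\ell J(z_{\ell-1})+a_\ell J(u)+a_\ell\,g^\top(s_\ell-u).
$$

The last two terms of (14) therefore sum to at most $A_\ell J(z_\ell)-A'_\ell J(z_{\ell-1})-a_\ell J(u)$. Rearranging gives (13). ∎

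The term $\Delta_{\ell-1}(s_\ell)$ absorbs the linearization error. Its lower bound grows with the price, which is why a higher price permits a larger weight.

*Proof of Proposition 2.* Put $\phi_\ell=\phi(G_\ell/p_\ell,z^\circ)$, so that $\phi_0=B^\circ$. For $u=z^\circ$, the price term in (13) is nonnegative, and hence

$$
A_\ell h(z_\ell)+p_\ell\phi_\ell\le A'_\ell h(z_{\ell-1})+p_{\ell-1}\phi_{\ell-1}. \tag{15}
$$

*First half.* For $\ell\le m$, we have $A'_\ell=0$, $A_\ell=p_{\ell-1}/\Lambda$, and $z_\ell=s_\ell$. Dividing (15) by $p_{\ell-1}\le p_\ell$ gives

$$
h(s_\ell)/\Lambda+\phi_\ell\le\phi_{\ell-1}.
$$

In particular, $\phi_\ell\le B$. Also $G_\ell/p_\ell\in\mathcal R$ and $s_\ell\in\mathcal Z$, so Lemma 4 gives $h(s_\ell)\ge\phi_\ell/K$. Therefore

$$
\phi_m\le B^\circ\rho^m,\qquad \rho=\frac{K\Lambda}{1+K\Lambda}.
$$

*Second half.* Since $A'_{m+1}=0$ and $A'_\ell=A_{\ell-1}$ afterward, (15) telescopes to

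$$
A_\ell h(z_\ell)+p_\ell\phi_\ell\le p_mB^\circ\rho^m\qquad(m<\ell\le L). \tag{16}
$$

We have $A_{m+1}=p_m/\Lambda$. For $\ell\ge m+2$,

$$
\sqrt{A_\ell}-\sqrt{A_{\ell-1}}\ge\frac{a_\ell}{2\sqrt{A_\ell}}=\frac12\sqrt{\frac{p_{\ell-1}}{\Lambda}}\ge\frac12\sqrt{\frac{p_m}{\Lambda}}.
$$

Thus $A_L\ge p_m(L-m+1)^2/(4\Lambda)\ge p_m(L+2)^2/(16\Lambda)$, and (16) proves the first bound in (4).

By (7) and (16), $\tau\|s_\ell-z^\circ\|^2\le\phi_\ell\le B^\circ\rho^m$ for every $\ell>m$. The output is a convex combination of these $s_\ell$, which proves the second bound.

*Explicit rate.* Fix $u\in\mathcal P$ with $J(u)>J^\star$. Then $J(u)-J(z_\ell)>0$ for all $\ell$. Since $A'_\ell\le A_{\ell-1}$, summing (13) from the first iteration gives

$$
A_\ell\big(J(u)-J^\star\big)+(p_\ell-1)\big(B-c(u)\big)\le c(u).
$$

As $p_\ell\ge1$, this implies $A_\ell(J(u)-J^\star)\le p_\ell\,c(u)$. Hence $p_\ell\ge\mu A_\ell$, which is also trivially true when no such $u$ exists. For $\ell\ge m+2$, we obtain

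$$
\Lambda a_\ell^2=p_{\ell-1}A_\ell\ge\mu A_{\ell-1}^2,\qquad\text{so}\qquad A_\ell\ge\big(1+\sqrt{\mu/\Lambda}\big)A_{\ell-1}.
$$

There are $L-m-1=\lceil L/2\rceil-1$ such iterations. Combining this growth with $A_{m+1}=p_m/\Lambda$ and (16) proves (5). ∎

### A.4. Worst-Case Instances

*Proof of Proposition 3.* In both parts, take $\tau_i=b_i^{\max}=1$ and $B=N$, so that $\mathcal Z=[0,1/2]^N$. Both matrices $S$ below are positive definite with unit diagonal, and hence are matrices of cosine similarities.

*(a)* Take two frames with similarity $\xi=1-1/n$ and relevances $\bar r=\eta(1,\xi)$. The gradient vanishes at $z^\circ=(1/2,0)$. Since $\sigma_{\max}\le2$ and $D^2=1/2$, we have $Q\le\eta$. At $z=(t/2,t/2)$,

$$
\nabla J(z)=\eta\big(1-(1+\xi)t,\ \xi-(1+\xi)t\big).
$$

A pass therefore fills both frames if $t<\frac{n-1}{2n-1}$, and fills neither if $t>\frac{n}{2n-1}$. Starting from $t_0=0$, induction shows that the passes alternate up to iteration $n$, with

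$$
t_{2k}=\frac{k}{2k+1},\qquad t_{2k+1}=\frac{k+1}{2k+1}.
$$

Indeed, these values satisfy the respective strict inequalities when $k<n-1$, which covers all indices below $n$. In particular, $t_n\in[1/3,2/3]$, and

$$
h(z_n)=\frac\eta4\Big((1-2t_n)^2+\frac{2t_n(1-t_n)}{n}\Big)\ge\frac{\eta}{9n}\ge\frac{Q}{9n}.
$$

*(b)* We embed Nesterov's tridiagonal example [24]. Let $N=2L+1$ and $\bar r=(\eta/2,0,\dots,0)$. Let $S$ have unit diagonal, entries $-1/2$ next to the diagonal, and zeros elsewhere. Its eigenvalues lie in $(0,2)$, so $\Lambda B\le4\eta(L+1)$.

Among vectors supported on the first $k$ items, $J$ is maximized by the feasible point with coordinates $\frac12\big(1-\frac{i}{k+1}\big)$ for $i\le k$. Its value is $\frac\eta8\big(1-\frac1{k+1}\big)$. The first query is $0$, and each gradient makes at most one further item available. The output is therefore supported on the first $L$ items, and its gap is at least

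$$
\frac\eta8\Big(\frac1{L+1}-\frac1{2L+2}\Big)=\frac{\eta}{16(L+1)}\ge\frac{\Lambda B}{64(L+1)^2}.\qquad∎
$$
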